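# Masked prediction tasks: identifiability without rank or norm conditions on the emissions

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Hsu, Ravikumar and Risteski (2022) proved that the optimal predictor $\mathbb E[x_2\mid x_1]$ determines a hidden Markov model with identity-covariance Gaussian emissions. They require a doubly stochastic, invertible transition matrix and means that are linearly independent unit vectors.

We give sharp conditions for the same task. For a stationary chain, it suffices that the means be affinely independent and that the transition matrix have rank at least two. When all transition probabilities are positive, both conditions are necessary.

We then show that a longer context removes every condition on the geometry of the means. Among Gaussian models with at most $k$ states, distinct means and invertible transitions, the conditional mean of one token given its $2k^2$ predecessors determines all parameters. This holds in every dimension, without stationarity or genericity. With $k^4$ predecessors, it holds for any family of positive continuous emission densities indexed by their means.

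## 1 Introduction

Masked prediction trains a model to fill in hidden parts of its input, and it underlies much of the pretraining used in language and vision. Under the squared loss, the best such model computes a conditional mean, which describes only a small part of the data distribution. Liu et al. (2022) asked whether this conditional mean nevertheless determines the parameters when the data come from a hidden Markov model (HMM).

Their Theorem 3 gives a positive answer for Gaussian emissions and the task of predicting $x_2$ from $x_1$. It assumes a stationary chain with a doubly stochastic, invertible transition matrix, and linearly independent means of unit norm. In particular, the number of states $k$ cannot exceed the dimension $d$. They suggested that the norm assumption might be removable, and asked about longer contexts, robustness and wider model classes.

This paper addresses these questions, with two main conclusions.

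- **Pairwise prediction needs much less than was assumed.** Unit norms and double stochasticity can be dropped, rank $k$ can be lowered to rank 2, and linear independence can be weakened to affine independence. For positive transitions, the resulting conditions are necessary and sufficient (Corollary 2). The excess loss also controls the parameter error (Theorem 3).
- **With enough context, invertible transitions and distinct emissions suffice.** There is no relation between $k$ and $d$ and no exceptional set of parameters (Theorem 5). For almost every choice of emissions, two context tokens already suffice (Theorem 6).

Section 2 fixes the models and assumptions, and Section 3 states the results. Section 4 contains the main proofs, and Section 5 discusses earlier work. The remaining proofs and the counterexamples are in the appendix.

## 2 Setup

### 2.1 Models

The hidden states $h_1,h_2,\dots$ form a Markov chain on $[k]$, where $k\ge2$, with
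$$h_1\sim\pi,\qquad P(h_{t+1}=i\mid h_t=j)=T_{ij}.$$
Given the states, the tokens $x_t$ are independent, and $x_t$ has density $p_{h_t}$ with respect to a base measure $\nu$. Tokens lie in $\mathbb R^d$ or in a countable set, and $\nu$ is equivalent to Lebesgue or counting measure.

A fixed statistic $S$ with values in $\mathbb R^m$ serves as the prediction target. We write $\mu_j=\mathbb E[S(x_t)\mid h_t=j]$ and $M=[\mu_1,\dots,\mu_k]$. Tildes mark the quantities of a competing model from the same emission family.

**Conditionally Gaussian HMM (G-HMM).** The emissions are $N(\mu_j,I_d)$ and $S(x)=x$. This is the Gaussian model of Liu et al.

**Exponential-family HMM.** Here $p_j(x)=\exp(\langle\theta_j,S(x)\rangle-A(\theta_j))$, with $\theta_j$ in the interior of $\{A<\infty\}$. We require the functions $e^{\langle\theta,S(\cdot)\rangle}$, $\theta\in\mathbb R^m$, to be linearly independent modulo null sets. Comparing growth rates, along a generic ray in the Gaussian cases, verifies this for:

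- G-HMMs, where $\theta_j=\mu_j$;
- Poisson emissions;
- Gaussians with unknown covariances, where $S(x)=(x,-xx^\top/2)$.

**Mean-indexed families.** A family $\mathcal P$ of positive continuous densities is *mean-indexed* if $p\mapsto\mathbb E_pS$ is finite and injective on $\mathcal P$. The three examples above are mean-indexed. So are the Laplace and logistic location families, and the positive distributions on a finite alphabet with $S$ the one-hot encoding.

### 2.2 Masked prediction tasks

Let $C$ be a finite set of positions with $t\notin C$. The task $S(x_t)\mid x_C$ is to predict $S(x_t)$ from $(x_c)_{c\in C}$ under the squared loss. Its optimal predictor is $f(x_C)=\mathbb E[S(x_t)\mid x_C]$.

**Definition (Identifiability).** A task *identifies* a model within a class if every model in the class with the same optimal predictor, almost everywhere, differs from it only by a relabeling of the states.

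### 2.3 Assumptions

Each result uses only the assumptions it names.

**Assumption 1 (Non-redundancy).** The densities $p_j$ are distinct, and $\pi_j>0$ for all $j$.

**Assumption 2 (Stationarity).** $T\pi=\pi$.

**Assumption 3 (Rational affine independence).** The vectors $\theta_2-\theta_1,\dots,\theta_k-\theta_1$ are linearly independent over $\mathbb Q$.

Assumption 3 follows from ordinary affine independence. It also holds for almost every $(\theta_1,\dots,\theta_k)$, for any $k$ and in any dimension.

**Assumption 4 (Invertible transitions).** $\operatorname{rank}T=k$.

### 2.4 Exponential sums

An *exponential sum* is a finite sum $\sum_\gamma c_\gamma e^{\langle\gamma,s\rangle}$. A finitely generated group $\Gamma$ of exponents is isomorphic to some $\mathbb Z^r$. The sums with exponents in $\Gamma$ therefore form a ring of Laurent polynomials, a viewpoint going back to Ritt (1927). The *Newton polytope* of a Laurent polynomial is the convex hull of its exponents in $\mathbb R^r$.

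**Proposition (Ostrowski; see Gao, 2001).** The Newton polytope of a product of nonzero Laurent polynomials is the Minkowski sum of their Newton polytopes.

For an exponential-family HMM and $C=\{c_1<\dots<c_n\}$, put $\psi_j(s)=e^{\langle\theta_j,s\rangle-A(\theta_j)}$ and
$$D=\sum_{\mathbf j\in[k]^n}P(h_C=\mathbf j)\prod_{a=1}^n\psi_{j_a}(s_a),\qquad
N=\sum_{\mathbf j\in[k]^n}P(h_C=\mathbf j)\,v_{\mathbf j}\prod_{a=1}^n\psi_{j_a}(s_a),$$
where $v_{\mathbf j}$ is the mean of the target given $h_C=\mathbf j$. At $s_a=S(x_{c_a})$, the density of the context is $D$ and the optimal predictor is $N/D$. By the linear independence requirement, two predictors agree exactly when
$$N\tilde D=\tilde N D\quad\text{identically in }s_1,\dots,s_n.\tag{1}$$

## 3 Identifiability from masked prediction tasks

### 3.1 Pairwise prediction

The pairwise predictor depends on $T$ only through $MT$. Our first theorem shows that it loses nothing else.

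**Theorem 1 (Identifiability from predicting $S(x_2)\mid x_1$).** Let an exponential-family HMM satisfy Assumptions 1–3, and suppose the columns of $MT$ are not all equal. A stationary model with at most $k$ states has the same predictor for $S(x_2)\mid x_1$ if and only if it has $k$ states and, after relabeling,
$$\tilde\theta_j=\theta_j\ \text{ for all }j,\qquad\tilde\pi=\pi,\qquad\tilde M\tilde T=MT.$$

The condition on $MT$ says only that the predictor is not constant. No non-degeneracy is required of the competing model.

**Corollary 2 (Sharp conditions for G-HMMs).** Let a G-HMM satisfy Assumptions 1 and 2. If its means are affinely independent and $\operatorname{rank}T\ge2$, then the task $x_2\mid x_1$ identifies it among all stationary G-HMMs with at most $k$ states. If all entries of $T$ are positive, both conditions are also necessary.

This contains Theorem 3 of Liu et al. Stationarity cannot be dropped (Appendix B).

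*Proof sketch for Theorem 1.* The sum $D$ is an irreducible polynomial, so the fraction $N/D$ is in lowest terms. This determines the $\theta_j$ up to a common translation. A translation tilts the law of $x_1$ exponentially, and a convexity argument shows that no nontrivial tilt is compatible with stationarity.

The conclusion is stable under small prediction errors.

**Theorem 3 (Excess loss controls parameter error).** Let a G-HMM satisfy the hypotheses of Theorem 1, and let $R>0$. There is a constant $\kappa$, depending on the model and on $R$, with the following property. Every stationary $k$-state G-HMM with means of norm at most $R$ satisfies, after relabeling,
$$\|(\tilde M,\tilde\pi,\tilde M\tilde T)-(M,\pi,MT)\|^2\le\kappa\,\mathbb E\|\tilde f(x_1)-f(x_1)\|^2.$$
If the true means are affinely independent, a bound of the same form holds for $\|\tilde T-T\|^2$.

For special configurations of the means, pairwise prediction can fail to recover even $M$.

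**Theorem 4 (Nonidentifiability from predicting $x_2\mid x_1$).** There are two G-HMMs with $d=4$ and $k=15$ that have different sets of means and the same predictor for $x_2\mid x_1$. Both have distinct unit-norm means, uniform $\pi$, and positive, doubly stochastic, invertible transitions.

### 3.2 Beyond pairwise prediction

A longer context eliminates all such examples.

**Theorem 5 (Identifiability from a long context).** Consider two HMMs with $k$ and $\tilde k$ states and emissions in a mean-indexed family, both satisfying Assumptions 1 and 4. Set
$$q=\begin{cases}k^2+\tilde k^2&\text{if the densities are real-analytic on }\mathbb R^d,\\ (k\tilde k)^2&\text{otherwise.}\end{cases}$$
The models coincide up to relabeling in each of the following cases.

(a) They have the same predictor for the single task
$$S(x_t)\mid x_1,\dots,x_{t-1},x_{t+1},\dots,x_{t+n'},$$
where $t-1\ge q$ and either $n'=0$ or $n'\ge q$.

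(b) They are G-HMMs and have the same predictors for the tasks $x_{n+1}\mid x_1,\dots,x_n$, for all $1\le n\le k+\tilde k$.

Part (a) covers both next-token prediction and two-sided masking. It applies, for example, to scalar Gaussian tokens with arbitrarily many states. It also applies to discrete HMMs with positive emission probabilities and more states than symbols. In this generality, a context of at least $2k-2$ tokens is necessary (Appendix B).

*Proof sketch for Theorem 5.* Equality of predictors is an algebraic identity in products of transition and emission matrices. A dimension count shows that, for long products, the identity survives the insertion of extra emission factors at any position. We may therefore argue as if the masked state had been observed arbitrarily often. This reveals its whole posterior distribution, from which the parameters follow.

For almost every choice of emissions, a much shorter context is enough.

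**Theorem 6 (Identifiability from two context tokens).**

(a) Under the hypotheses of Theorem 1, the task $S(x_3)\mid x_1,x_2$ identifies the model, including $T$, among all stationary models with at most $k$ states.

(b) Consider Gaussian HMMs with unknown state-dependent covariances that satisfy Assumptions 1–4, and whose means are distinct and lie in no affine hyperplane. Within this class, the task $x_2\mid x_1,x_3$ identifies all parameters.

Part (b) recovers the covariances although only a first moment is predicted. The task $x_2\mid x_1$ cannot do this (Appendix B).

## 4 Proofs

Section 4.1 treats prediction from one or two preceding tokens, and Section 4.2 treats long contexts. Theorems 3 and 6(b) are proved in Appendix A, and Theorem 4 in Appendix B.

### 4.1 Proofs of Theorem 1, Corollary 2 and Theorem 6(a): short contexts

We first show that only a translation can remain undetermined.

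**Lemma 1.** Let $n=|C|\in\{1,2\}$. Consider an exponential-family HMM satisfying Assumptions 1–3, and a stationary one with at most $k$ states. If $n=2$, suppose that in each model the matrix of joint probabilities of $h_C$ has rank at least 2. If (1) holds and $N/D$ is not constant, then $\tilde k=k$ and, after relabeling,
$$\tilde\theta_j=\theta_j+u,\qquad(\tilde D,\tilde N)=c\,e^{\langle u,\,s_1+\dots+s_n\rangle}(D,N)\tag{2}$$
for some $u\in\mathbb R^m$ and $c>0$.

*Proof.* **$D$ is prime.** Temporarily multiply $D$ and $N$ by $e^{-\langle\theta_1,s_1+\dots+s_n\rangle}$. They become polynomials in
$$z_{a,j}=e^{\langle\theta_j-\theta_1,s_a\rangle},\qquad a\in[n],\quad 2\le j\le k,$$
of degree at most one in each group $z_{a,\cdot}$. These variables are algebraically independent by Assumption 3. Let $\Gamma$ be the group generated by their exponents.

For $n=1$, the polynomial $D$ has degree one and is irreducible. For $n=2$, a nontrivial factorization would have one factor in each group of variables. The coefficient matrix of $D$ would then have rank one, which is excluded.

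Thus $D$ is irreducible. It is not a monomial, so it is prime in the Laurent ring of $\Gamma$. Comparing degrees, a polynomial of degree at most one in each group is divisible by $D$ only if it is a scalar multiple of $D$. Since $N/D$ is not constant, some coordinate $N_r$ is not divisible by $D$.

**$D$ divides $\tilde D$.** Split $\tilde D$ and $\tilde N_r$ according to the cosets of $\Gamma$ that contain their exponents. Multiplication by $D$ or $N_r$ preserves cosets, so $N_r\tilde D=\tilde N_rD$ holds on each coset separately. Translating a coset to $\Gamma$ and using primality, we see that $D$ divides the corresponding part of $\tilde D$. Undoing the normalization gives $\tilde D=GD$ for an exponential sum $G$.

**$G$ has one term.** Take a finitely generated subgroup of $\mathbb R^m$ that contains the exponents of each $s_a$ in $G$ and $D$, and identify it with an integer lattice. Apply Ostrowski's theorem and project onto the exponents of $s_1$. In lattice coordinates, the convex hull of $\{\tilde\theta_j:\tilde\pi_j>0\}$ then contains a translate of the convex hull of $\{\theta_j\}$.

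The latter has dimension $k-1$ by Assumption 3. Hence the second model has exactly $k$ states and also satisfies Assumptions 1 and 3. Exchanging the models gives $D=\tilde G\tilde D$, so $G\tilde G=1$.

By Ostrowski's theorem again, $G=c\exp\sum_a\langle u_a,s_a\rangle$, and $c>0$ because $D,\tilde D>0$. It follows that $\{\tilde\theta_j\}=\{\theta_j\}+u_a$ for each $a$. Comparing centroids shows that the $u_a$ are equal. Finally, (1) gives $\tilde N=GN$. ∎

The next lemma removes the translation. It replaces the reflection argument for which Liu et al. needed unit norms.

**Lemma 2.** Suppose two stationary exponential-family HMMs have the same predictor $f$ for $S(x_{n+1})\mid x_1,\dots,x_n$ and satisfy (2). Then $u=0$.

*Proof.* Put
$$Y=\sum_{a=1}^{n}\langle u,S(x_a)\rangle,\qquad Y'=\sum_{a=2}^{n+1}\langle u,S(x_a)\rangle.$$
By (2), the likelihood ratio of the context between the two models is $ce^Y$. Stationarity of the second model gives $\tilde{\mathbb E}f=\tilde{\mathbb E}S(x_{n+1})=\tilde{\mathbb E}S(x_1)$. Since $f$ is also the conditional mean in the first model,
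$$0=\tilde{\mathbb E}\langle u,S(x_1)-f\rangle=c\,\mathbb E\big[e^Y(Y-Y')\big].$$
The last integrand is integrable because $\tilde{\mathbb E}\|S(x_1)\|$ is finite and $\mathbb E[\|S(x_{n+1})\|\mid x_1,\dots,x_n]$ is bounded.

Stationarity of the first model gives $\mathbb Ee^{Y'}=\mathbb Ee^Y=1/c$. Therefore
$$\mathbb E\big[e^{Y'}-e^Y-e^Y(Y'-Y)\big]=0.$$
By strict convexity, the integrand is positive unless $Y=Y'$. Hence $\langle u,S(x_1)\rangle=\langle u,S(x_{n+1})\rangle$ almost surely.

The pair $(x_1,x_{n+1})$ has a positive density, so $\langle u,S\rangle$ is constant almost everywhere. The functions $e^{\langle u,S\rangle}$ and $1$ are then linearly dependent, which forces $u=0$. ∎

*Proof of Theorem 1.* We have $D=\sum_j\pi_j\psi_j$ and $N=\sum_j\pi_j(MT)_j\psi_j$, where $(MT)_j$ is the $j$-th column. This gives the "if" direction and shows that $N/D$ is not constant. Conversely, Lemmas 1 and 2 give (2) with $u=0$. Since both densities integrate to one, $c=1$. Comparing coefficients yields $\tilde\pi=\pi$ and $\tilde M\tilde T=MT$. ∎

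*Proof of Corollary 2.* If the means are affinely independent, then $M$ is injective on probability vectors. A stochastic matrix of rank at least 2 has two different columns, so $MT$ does too. Theorem 1 gives $\tilde M=M$, $\tilde\pi=\pi$ and $M\tilde T=MT$. Hence $\tilde T=T$.

If $\operatorname{rank}T=1$, the predictor is the constant $M\pi$. Dilating the means about $M\pi$ leaves it unchanged.

If the means are affinely dependent, choose nonzero $a,b$ with $Ma=0$, $\mathbf 1^\top a=0$ and $b^\top\pi=0$. For positive $T$ and small $\varepsilon\neq0$, the matrix $T+\varepsilon ab^\top$ is stochastic, fixes $\pi$ and gives the same predictor. The new model is not a relabeling, because the means are distinct. ∎

*Proof of Theorem 6(a).* Here $v_{(j,i)}=(MT)_i$, so the common predictor is not constant. Suppose the joint law of $(h_1,h_2)$ had rank one in either model. By stationarity, $h_3$ would be independent of $h_2$, and the predictor would be constant. Thus both ranks are at least 2.

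Lemmas 1 and 2 give $\tilde\theta_j=\theta_j$ and $\tilde D=D$. The coefficient of $\psi_j(s_1)\psi_i(s_2)$ in $D$ is $\pi_jT_{ij}$, and these coefficients determine $\pi$ and $T$. ∎

### 4.2 Proof of Theorem 5: long contexts

Fix a token $o$. For each model define
$$\Psi(x)=\operatorname{diag}(p_j(x)),\qquad L=T\Psi(o),\qquad E(x)=\Psi(o)^{-1}\Psi(x).$$
Then $L$ is invertible, $E(o)=I$ and $LE(x)=T\Psi(x)$.

We combine the two models into a single matrix algebra of dimension $q$.

- In the analytic case, set $\mathbf L=L\oplus\tilde L$ and $\mathbf E(x)=E(x)\oplus\tilde E(x)$. *Closure* means real Zariski closure.
- In the general case, set $\mathbf L=L\otimes\tilde L$ and $\mathbf E(x)=E(x)\otimes\tilde E(x)$. *Closure* means linear span.

A *word* of length $n$ is a product $\mathbf L\mathbf E(x_n)\cdots\mathbf L\mathbf E(x_1)$. Let $\Omega_n$ be the closure of the set of these words.

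**Lemma 3.** Let $n\ge q$, and let each of $\mathbf E_1,\dots,\mathbf E_{n+1}$ be a finite product of matrices $\mathbf E(x)$. Then
$$g=\mathbf E_{n+1}\,\mathbf L\mathbf E_n\cdots\mathbf L\mathbf E_1\in\Omega_n.$$

*Proof.* Each $\Omega_\ell$ is an irreducible algebraic set. For a linear span this is clear. In the analytic case it holds because a product of two nonzero analytic functions on $\mathbb R^{d\ell}$ is nonzero.

The set $\Omega_{\ell+1}$ contains $\mathbf L\Omega_\ell$ and $\Omega_\ell\mathbf L$, both of which have the dimension of $\Omega_\ell$. The dimensions are thus nondecreasing and at most $q$. Some $n_0\le q$ therefore has $\dim\Omega_{n_0+1}=\dim\Omega_{n_0}$, and irreducibility gives
$$\Omega_{n_0+1}=\mathbf L\Omega_{n_0}=\Omega_{n_0}\mathbf L.$$
Multiplying by words on the right, respectively on the left, and taking closures, we obtain
$$\Omega_{\ell+1}=\mathbf L\Omega_\ell=\Omega_\ell\mathbf L\qquad\text{for all }\ell\ge n_0.$$
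For these $\ell$ we have $\mathbf L\mathbf E(x)\Omega_\ell\subseteq\Omega_{\ell+1}=\mathbf L\Omega_\ell$, and hence $\mathbf E(x)\Omega_\ell\subseteq\Omega_\ell$.

Now start from $\mathbf L^n\in\Omega_n$ and apply the factors of $g$ one at a time. This gives $g\mathbf L^n\in\Omega_{2n}=\Omega_n\mathbf L^n$, so $g\in\Omega_n$. ∎

*Proof of Theorem 5(a).* Write
$$w=T\Psi(x_{t-1})\cdots T\Psi(x_1),\qquad w'=T\Psi(x_{t+n'})\cdots T\Psi(x_{t+1}),$$
with $w'=I$ if $n'=0$. The joint density of the context and the event $h_t=j$ is
$$\gamma_j=(\mathbf 1^\top w'T)_j\,(w\pi)_j.$$
The predictor is $M\gamma/\mathbf 1^\top\gamma$. By continuity, equality of predictors gives, for every context,
$$\sum_{i,j}\gamma_i\tilde\gamma_j(\mu_i-\tilde\mu_j)=0.\tag{3}$$
The left side is bilinear in $(w,\tilde w)$ and bilinear in $(w',\tilde w')$. So (3) remains true when each of the two words is replaced, in turn, by any element of the corresponding closure.

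**Step 1: inserting repeated observations.** Let $\mathcal P_0$ be the finite set of densities used by either model. Distinct densities are not proportional, so any two members of $\mathcal P_0$ have different ratios $p(y)/p(o)$ at some token $y$. Take finitely many tokens $y_l$ that separate all pairs. Choosing nonnegative integers $e_l$ outside finitely many hyperplanes makes the positive numbers
$$a(p)=\prod_l\big(p(y_l)/p(o)\big)^{e_l},\qquad p\in\mathcal P_0,$$
distinct. Put $F=\prod_lE(y_l)^{e_l}=\operatorname{diag}(a(p_j))$, and define $\tilde F$ in the same way.

By Lemma 3, we may replace each $E(x_c)$ in (3) by $F^{r_c}$ and multiply $w$ on the left by $F^r$, doing the same in both models. The exponents are arbitrary nonnegative integers. From now on, set $\varphi_j(r)=p_j(o)a(p_j)^r$ and
$$\gamma_j=\sum_{\mathbf j\in[k]^C}P(h_t=j,\ h_C=\mathbf j)\prod_{c\in C}\varphi_{j_c}(r_c).\tag{4}$$
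Each $\gamma_j$ is positive, since $\pi>0$ and $T$ has no zero row.

View $\gamma$ and $\tilde\gamma$ as functions on $\mathcal P_0$, extended by zero. Then (3) becomes $H_r(\gamma,\tilde\gamma)=0$ for all $r\ge0$, where
$$H_r(\gamma,\delta)=\sum_{p,p'\in\mathcal P_0}\gamma(p)\,\delta(p')\,(\mathbb E_pS-\mathbb E_{p'}S)\,\big(a(p)a(p')\big)^r.$$

**Step 2: matching the posteriors.** For $\delta\ne0$, let $\operatorname{top}(\delta)$ be the member of its support with the largest value of $a$. Suppose $H_r(\gamma,\delta)=0$ for all $r$. The pair $(\operatorname{top}\gamma,\operatorname{top}\delta)$ is the only one with the largest growth rate, so its coefficient vanishes. As the family is mean-indexed, $\operatorname{top}\delta=\operatorname{top}\gamma$.

Choose $\lambda$ so that $\delta=\tilde\gamma-\lambda\gamma$ vanishes at $\operatorname{top}\gamma$. By antisymmetry $H_r(\gamma,\gamma)=0$, so $H_r(\gamma,\delta)=0$ for all $r$. The preceding paragraph forces $\delta=0$.

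Thus the two models use the same emission densities, and $\tilde k=k$. We relabel so that $\tilde p_j=p_j$. Then $\tilde\gamma=\lambda\gamma$, where $\lambda$ may depend on $(r_c)_{c\in C}$.

**Step 3: matching the chains.** Fix all exponents except one $r_c$. Then $\gamma=B\varphi(r_c)$, where $B$ is a product of positive diagonal matrices and copies of $T$ (if $c<t$) or $T^\top$ (if $c>t$). In particular, $B$ is invertible. Likewise $\tilde\gamma=\tilde B\varphi(r_c)$.

Each $\varphi(r_c)$ is therefore an eigenvector of $B^{-1}\tilde B$ with eigenvalue $\lambda$. Infinitely many of these vectors share one eigenvalue. They span $\mathbb R^k$, because a nontrivial sum $\sum_jb_ja(p_j)^r$ vanishes for only finitely many integers $r\ge0$. So $B^{-1}\tilde B$ is scalar, and $\lambda$ does not depend on $r_c$.

This holds for every $c$, so $\lambda$ is constant. The sequences $\varphi_1,\dots,\varphi_k$ are linearly independent. Comparing coefficients in (4) shows that the two laws of $(h_1,\dots,h_{t+n'})$ are proportional, and hence equal. Thus $\tilde\pi=\pi$ and $\tilde T=T$. ∎

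*Proof of Theorem 5(b).* Use the direct sums, and let $V_n\subseteq\mathbb R^{k+\tilde k}$ be the Zariski closure of the vectors $(w\pi,\tilde w\tilde\pi)$ over words of length $n$. These sets are irreducible, $\mathbf LV_n\subseteq V_{n+1}$, and $\dim V_1\ge1$. Hence some $1\le n\le k+\tilde k$ has $V_{n+1}=\mathbf LV_n$. As in Lemma 3, this implies $\mathbf E(x)V_n\subseteq V_n$.

For this $n$, equation (3) holds on $V_n$. So $H_r(w\pi,\tilde w\tilde\pi)=0$ for all $r$. Step 2 shows that the means agree after relabeling, and that $\tilde w\tilde\pi=\lambda w\pi$.

Fix $x_1,\dots,x_{n-1}$ and write $w\pi=T\operatorname{diag}(\rho)\,p(x_n)$, where $\rho>0$ and $p=(p_1,\dots,p_k)^\top$. As in Step 3, $\lambda$ is an eigenvalue of a fixed matrix. It is continuous in $x_n$, and therefore constant. The vectors $p(x_n)$ span $\mathbb R^k$, so
$$\tilde T\operatorname{diag}(\tilde\rho)=\lambda\,T\operatorname{diag}(\rho).$$
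Column sums give $\tilde\rho=\lambda\rho$, and then $\tilde T=T$. Finally, $\tilde w=w$ is invertible, so $\tilde\pi=\pi$. ∎

## 5 Related works

**Masked prediction.** The problem and the notion of identifiability are due to Liu et al. (2022), whose Theorem 3 is the closest earlier result. We know of no later work that weakens its assumptions. They also identify full-rank discrete HMMs by predicting a tensor product of two tokens. That result is complementary to our Theorem 5, which predicts one token but needs a long context and positive emissions. Li et al. (2024) and Cai and Shi (2026) study recovery of a joint distribution from masked conditional distributions under the log loss.

**Mixtures of experts.** The pairwise predictor of a G-HMM is a softmax-gated mixture of constant experts. Identifiability of softmax mixtures up to translation is studied by Nguyen et al. (2024) and Tran et al. (2025). Theorem 4.1 of Tran et al. proves it for ReLU-network experts, when both mixtures have pairwise distinct experts and pairwise distinct differences of gate slopes. On that class it already gives the conclusion of Lemma 1 for G-HMMs with $n=1$, and our Lemma 2 then removes the translation.

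Lemma 1 uses a stronger condition on the true slopes. In return, it allows repeated experts and degenerate competitors, which Corollary 2 needs. It also handles two-token contexts, where differences of slopes generally repeat. The compactness and Fatou argument used for Theorem 3 is standard in this literature (Nguyen et al., 2024).

**Hidden Markov models and algebraic methods.** Allman et al. (2009), Gassiat et al. (2013) and Alexandrovich et al. (2016) identify HMMs from joint distributions. The last of these requires only an ergodic, invertible transition matrix and distinct emissions. Theorem 5 reaches comparable conditions, within a mean-indexed family, from a single conditional mean.

The dimension count in Lemma 3 adapts the classical argument for groups generated by irreducible sets (Borel, 1991, Proposition 2.2). The simultaneous diagonalization in Appendix A.2 is Jennrich's method (Harshman, 1970).

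## 6 Conclusion

For stationary G-HMMs with positive transitions, we have determined exactly when predicting $x_2$ from $x_1$ identifies the parameters. A longer context identifies every model with invertible transitions and distinct emissions from a mean-indexed family.

Several questions remain open. The context lengths in Theorem 5 may not be optimal, and we do not know whether a constant length suffices for all G-HMMs covered by that theorem. The constant in Theorem 3 is not explicit, and our proofs do not give an efficient recovery algorithm.

## References

- G. Alexandrovich, H. Holzmann and A. Leister (2016). Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika* 103.
- E. Allman, C. Matias and J. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37.
- A. Borel (1991). *Linear Algebraic Groups*, 2nd edition. Springer.
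- Y. Cai and J. Q. Shi (2026). An identifiability theory of masked prediction: mode blindness and mask schedules. arXiv:2608.01383.
- S. Gao (2001). Absolute irreducibility of polynomials via Newton polytopes. *Journal of Algebra* 237.
- E. Gassiat, A. Cleynen and S. Robin (2013). Finite state space non parametric hidden Markov models are in general identifiable. arXiv:1306.4657.
- R. Harshman (1970). Foundations of the PARAFAC procedure. *UCLA Working Papers in Phonetics* 16.
- Y. Li et al. (2024). Promises and pitfalls of generative masked language modeling: theoretical framework and practical guidelines. *ICML*.
- B. Liu, D. Hsu, P. Ravikumar and A. Risteski (2022). Masked prediction tasks: a parameter identifiability view. arXiv:2202.09305; *NeurIPS*. Theorem numbers refer to the arXiv version.
- H. Nguyen, N. Ho and A. Rinaldo (2024). On least square estimation in softmax gating mixture of experts. arXiv:2402.02952.
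- J. F. Ritt (1927). A factorization theory for functions $\sum a_ie^{\alpha_ix}$. *Transactions of the AMS* 29.
- V.-H. Tran, V.-H. Trinh, K. V. Bui and T. M. Nguyen (2025). On linear mode connectivity of mixture-of-experts architectures. arXiv:2509.11348; *NeurIPS*.

## A Missing proofs for Gaussian emissions

### A.1 Proof of Theorem 3: stability

Write $V=MT=[v_1,\dots,v_k]$ and $\xi=(M,\pi,V)$. For each $x$, the value $f_\xi(x)$ is a smooth function of $\xi$.

Suppose the bound fails. Then there are admissible models with parameters $\xi_n\ne\xi$, labeled to minimize $\|\xi_n-\xi\|$, such that
$$\frac{\mathbb E\|f_{\xi_n}-f_\xi\|^2}{\|\xi_n-\xi\|^2}\to0.$$
By compactness, a subsequence of these models converges to a stationary model, possibly degenerate. By Fatou's lemma, its predictor is $f_\xi$. Theorem 1 and the choice of labels then give $\xi_n\to\xi$.

Along a further subsequence, $(\xi_n-\xi)/\|\xi_n-\xi\|$ converges to a unit vector $\dot\xi$. By Fatou's lemma again, the derivative of $f_\xi$ in the direction $\dot\xi$ vanishes. That is, $\dot ND=N\dot D$.

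Put $\omega_j=\pi_je^{-\|\mu_j\|^2/2}$, so that $D=\sum_j\omega_je^{\langle\mu_j,x\rangle}$. Then $\dot D=D^{(0)}+\sum_{l=1}^dx_lD^{(l)}$, where $x_l$ is the $l$-th coordinate of $x$ and
$$D^{(0)}=\sum_j\dot\omega_je^{\langle\mu_j,x\rangle},\qquad D^{(l)}=\sum_j\omega_j\dot\mu_{j,l}\,e^{\langle\mu_j,x\rangle}.$$
Expand $\dot N$ in the same way. The functions $1,x_1,\dots,x_d$ are linearly independent over the exponential sums, so $N^{(l)}D=ND^{(l)}$ for $0\le l\le d$.

The primality argument of Lemma 1 shows that each $D^{(l)}$ is a scalar multiple of $D$. Hence $\dot\mu_j=u$ and $\dot\omega_j=c\,\omega_j$, with $u$ and $c$ independent of $j$. The equation for $l=0$ now gives $\dot v_j=0$. The definition of $\omega_j$ gives $\dot\pi_j=\pi_j(c+\langle u,\mu_j\rangle)$.

Every stationary model satisfies $\sum_j\pi_j(\mu_j-v_j)=0$. Differentiate this along $\dot\xi$ and take the inner product with $u$. Using stationarity once more,
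$$0=\|u\|^2+\sum_j\pi_j\langle u,\mu_j\rangle\langle u,\mu_j-v_j\rangle
=\|u\|^2+\tfrac12\,\mathbb E\langle u,\mu_{h_1}-\mu_{h_2}\rangle^2.$$
So $u=0$, and $\sum_j\dot\pi_j=0$ gives $c=0$. Thus $\dot\xi=0$, a contradiction.

For the last claim, note that $M(\tilde T-T)=(\tilde V-V)-(\tilde M-M)\tilde T$. The columns of $\tilde T-T$ lie in $\mathbf 1^\perp$, where $M$ is injective if the means are affinely independent. ∎

### A.2 Proof of Theorem 6(b): unknown covariances

In this proof, $\mu_j$ is the mean of $x$ in state $j$ and $\Lambda_j$ is its inverse covariance, so $\theta_j=(\Lambda_j\mu_j,\Lambda_j)$. Let $\Delta_r=\operatorname{diag}(\mu_{1,r},\dots,\mu_{k,r})$ for $r\in[d]$, and let $\Delta_0=I$.

As bilinear forms in the $\psi_j$, the sums $D,N_1,\dots,N_d$ have coefficient matrices $T\Delta_rT\operatorname{diag}(\pi)$, for $r=0,\dots,d$. The first is invertible. Some $\Delta_r$ is not scalar, so the predictor is not constant.

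By symmetry assume $\tilde k\le k$. Lemma 1 gives $\tilde\theta_j=\theta_j+u$ and
$$\tilde T\tilde\Delta_r\tilde T\operatorname{diag}(\tilde\pi)=c\,KT\Delta_rT\operatorname{diag}(\pi)K,\qquad K=\operatorname{diag}\big(e^{A(\theta_j+u)-A(\theta_j)}\big).$$
Multiply on the right by the inverse of the equation for $r=0$. With $Q=\tilde T^{-1}KT$, this gives $\tilde\Delta_rQ=Q\Delta_r$ for all $r$. So $Q_{ij}\ne0$ implies $\tilde\mu_i=\mu_j$. Since $\det Q\neq0$, the $\tilde\mu_j$ are a permutation of the $\mu_j$.

Write $u=(b,U)$, $g(x)=\langle b,x\rangle-x^\top Ux/2$ and $\delta_j=\tilde\mu_j-\mu_j$. The relations $\tilde\Lambda_j=\Lambda_j+U$ and $\tilde\Lambda_j\tilde\mu_j=\Lambda_j\mu_j+b$ give
$$\nabla g(\mu_j)=\tilde\Lambda_j\delta_j,\qquad\nabla g(\tilde\mu_j)=\Lambda_j\delta_j.$$
As $g$ is quadratic,
$$0=\sum_j\big(g(\tilde\mu_j)-g(\mu_j)\big)=\tfrac12\sum_j\delta_j^\top(\Lambda_j+\tilde\Lambda_j)\delta_j.$$
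Thus every $\delta_j$ is zero, and $U\mu_j=b$ for all $j$. The means lie in no affine hyperplane, so $U=0$ and $b=0$.

Now $K=I$. The matrix $Q=\tilde T^{-1}T$ is diagonal because the means are distinct. Its columns sum to one, so $\tilde T=T$. The equation for $r=0$ then gives $\tilde\pi=\pi$. ∎

## B Examples of nonidentifiability

**Proof of Theorem 4.** Identify $\mathbb R^4$ with $\mathbb C^2$. Let $\omega$ and $\zeta$ be primitive fifth and third roots of unity. For states $(a,b)\in\mathbb Z_5\times\mathbb Z_3$, set
$$\mu^\pm_{ab}=(\omega^a,\pm\zeta^b)/\sqrt2,\qquad v_{ab}=(\omega^a,\omega^{2a}).$$
The real $4\times15$ matrices $M^+$, $M^-$ and $V$ with these columns each have linearly independent rows lying in $\mathbf 1^\perp$. Hence there are matrices $K^\pm$ that annihilate $\mathbf 1$, map $\mathbf 1^\perp$ bijectively to itself, and satisfy $M^\pm K^\pm=V$.

For small $\varepsilon>0$, the matrices $T^\pm=\mathbf 1\mathbf 1^\top/15+\varepsilon K^\pm$ are positive, doubly stochastic and invertible. Both satisfy $M^\pm T^\pm=\varepsilon V$.

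Under uniform $\pi$, the posterior of $(a,b)$ given $x_1$ factorizes, and the posterior of $a$ is the same in both models. Since $v_{ab}$ depends only on $a$, the predictors agree. The two sets of means differ. ∎

**Stationarity is needed in Corollary 2.** Let $T$ be positive, and take a small vector $a\in\mathbf 1^\perp$ with $u=Ma\ne0$. Set
$$\tilde\mu_j=\mu_j+u,\qquad\tilde\pi_j\propto\pi_je^{\langle u,\mu_j\rangle},\qquad\tilde T=T-a\mathbf 1^\top.$$
The posterior of $h_1$ given $x_1$ is unchanged and $\tilde M\tilde T=MT$. So the predictor is unchanged.

**The context in Theorem 5(a) must grow with $k$.** The divided difference on $2k$ distinct points of $(0,1)$ has weights of alternating sign and annihilates polynomials of degree at most $2k-2$. Normalizing its positive and negative parts gives two different $k$-point distributions with the same first $2k-2$ moments. Use them as mixing distributions for Bernoulli emissions, with $T=I$. The two models have the same law on any $2k-2$ tokens, so they share every predictor with fewer than $2k-2$ context tokens.

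**The task $x_2\mid x_1$ does not determine variances.** Take $d=1$, means $\pm a$, common variance $\sigma^2$, uniform $\pi$, and a symmetric $T$ with second eigenvalue $\lambda\neq0$. The predictor is $\lambda a\tanh(ax/\sigma^2)$. It is unchanged when $(a,\sigma^2,\lambda)$ is replaced by $(2a,2\sigma^2,\lambda/2)$.
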